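\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\om}{\langle\omega\rangle}

\title{Second-order minimax estimation of a distribution on the simplex\\ in Kolmogorov and half-space distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
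Bernstein smoothing lowers the quadratic risk of the empirical distribution function by a second-order amount whose order does not depend on the dimension. We ask how much any estimator can gain over the empirical measure when the error is measured uniformly over a class of sets. We consider densities on the $d$-dimensional simplex that are bounded away from zero and infinity, are H\"older continuous of order $1/2$, and lie in a Sobolev ball of order $s>1/2$. Estimators may be arbitrary set functions. The largest reduction of the expected error that can be guaranteed has exact order $n^{-1/2-1/(4s+2k)}$. Here $k=1$ for the Kolmogorov distance between distribution functions, in every dimension, and $k=d$ for the affine invariant half-space distance. In the second case the gain grows with the dimension. For $s>(d+1)/2$, linear estimators with bounded kernels, including Bernstein estimators, cannot exceed the order for $k=1$ by more than a factor $\sqrt{\log n}$. The optimal order is attained by a clipped smoother.
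\end{abstract}

\section{The models}\label{sec:models}

Let $\cS=\{x\in[0,1]^d:x_1+\dots+x_d\le1\}$, and let $P_0$ be the uniform law on $\cS$. We observe independent $X_1,\dots,X_n$ whose law $P$ has density $f$ with respect to $P_0$. Their empirical measure is $P_n$. Fix $s>1/2$ and $L\ge2+\|1\|_{W^s}$, and let $\cF$ be the set of densities such that
\begin{equation}\label{eq:class}
L^{-1}\le f\le L,\qquad [f]_{1/2}:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^{1/2}}\le L,\qquad \|f\|_{W^s}\le L .
\end{equation}
Here $\|f\|_{W^s}$ is the least $L^2$-Sobolev norm of order $s$ of an extension of $f$ to $\R^d$.

The letter $\cC$ denotes one of two classes of sets. To each we attach an integer $k$:
\begin{itemize}
\item the \emph{orthants} $\{x:x\le a\}$, $a\in\R^d$, with $k=1$;
\item the \emph{half-spaces} $\{x:v\cdot x\le t\}$, $|v|=1$, $t\in\R$, with $k=d$.
\end{itemize}
The uniform distance over orthants is the Kolmogorov distance between cumulative distribution functions (c.d.f.s). For compositional data, it depends on which part of the composition is dropped. The uniform distance over half-spaces does not: it is the largest Kolmogorov distance between the laws of a linear combination of the parts.

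An estimator $\hat P$ is any real function on $\cC$ computed from the sample. Its risk and its \emph{guaranteed gain} are
\[
R(\hat P,f)=\EE_f\sup_{H\in\cC}|\hat P(H)-P(H)|,\qquad G(\hat P)=\inf_{f\in\cF}\big\{R(P_n,f)-R(\hat P,f)\big\}.
\]
We call $\hat P$ \emph{linear} if $\hat P(H)=n^{-1}\sum_i\varphi_H(X_i)$ for nonrandom kernels $\varphi_H$, which may depend on $n$. Bernstein c.d.f.\ estimators are linear with $0\le\varphi_H\le1$. So is the integral over $H$ of the Bernstein density estimator of \cite{Ouimet}.

The estimator that we propose is not linear. Write $x=(x',x_d)$, and let $h=1/m$ for an integer $m$. Divide each fibre $\{x'\}\times[0,1-x_1-\dots-x_{d-1}]$ of $\cS$ into $m$ cells of equal length. Let $\mathcal P\subset L^2(P_0)$ consist of the functions that are polynomials in $x_d$ of degree at most $\lceil s\rceil+d$ on each cell. Let $\Pi$ be the orthogonal projection onto $\mathcal P$. For $a=(a',a_d)\in\R^d$, put
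\[
H_a=\{x:x\le a\}\quad\text{(orthants)},\qquad H_a=\{x:x_d\le a_d+a'\cdot x'\}\quad\text{(half-spaces)}.
\]
Let $U_j$ be the closed cube with centre $a^0=(1/(2d),\dots,1/(2d))$ and half side $jr_0$. The number $r_0\le1/(32d)$ is small and depends only on $d$. Let $\cU=\{H_a:a\in U_1\}$, and in the half-space case add the opposite half-spaces to $\cU$. With $[y]_b=\max\{-b,\min(y,b)\}$ and a constant $K\ge1$, define
\begin{equation}\label{eq:est}
\hat P_{n,m}(H)=P_n(H)-\ind_{\{H\in\cU\}}\Big[\frac1n\sum_{i=1}^n(\ind_H-\Pi\ind_H)(X_i)\Big]_{K\sqrt{h/n}} .
\end{equation}
Thus $\hat P_{n,m}$ moves from the empirical measure towards a smoothed version of it, but never by more than $K\sqrt{h/n}$. Correcting only the sets in $\cU$ shortens the proofs and is enough to reach the optimal order.

\section{Overview of the literature}

Dvoretzky, Kiefer and Wolfowitz \cite{DKW} proved that the empirical c.d.f.\ is asymptotically minimax in Kolmogorov distance, and Kiefer and Wolfowitz \cite{KW} extended this to several dimensions. Beran and Millar \cite{BM} built confidence sets from the half-space distance. Smoothness assumptions do not change the first-order efficiency bounds; see \cite[Section 3.11]{VW}. Smoothing can therefore help only at second order.

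Second-order results have mainly concerned quadratic loss. Read \cite{Read}, Reiss \cite{Reiss} and Falk \cite{Falk} showed that interpolation and kernel smoothing improve on the empirical c.d.f. Golubev and Levit \cite{GL} developed the second-order minimax theory on the line. Chac\'on, Monfort and Tenreiro \cite{CMT} treat band-limited densities, a class so small that first-order gains are possible.

For Bernstein estimators, Babu, Canty and Chaubey \cite{BCC} bounded the uniform distance to the empirical c.d.f. Leblanc \cite{Leblanc} expanded the quadratic risk on $[0,1]$, and Belalia \cite{Belalia} did so on the cube. Ouimet \cite{Ouimet}, whose paper is our starting point, treated the simplex. For a twice continuously differentiable c.d.f.\ he found a reduction of order $n^{-4/3}$ in the mean integrated squared error, whatever the dimension. He also pointed out that the c.d.f.\ is awkward for data that fill the simplex. Lyu, Ouimet and Feng \cite{LOF} recently studied the analogous estimator on the nonnegative orthant.

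In the uniform norm, the results of \cite{BCC,Ouimet} and of Gin\'e and Nickl \cite{GN} show that a smoothed estimator is close to the empirical c.d.f. They do not show that it is better. We know of no published determination of the second-order minimax term for either distance considered here.

Several of our tools have known antecedents. The clipping in \eqref{eq:est} is the limited translation idea of Efron and Morris \cite{EM}. The order $\sqrt h$ is that of the discretization error for the maximum of Brownian motion \cite{AGP}. Perturbing a Gaussian process in one direction is the standard way to prove that its maximizer is unique \cite{KP}, and the count of near-maximizers is related to the persistence exponents of Molchan \cite{Molchan}. We obtain absolute continuity from fractional smoothness as in Debussche and Romito \cite{DR}. Lemma~\ref{lem:bias} rests on the smoothing property of the Radon transform \cite{Natterer}. The rate $n^{-1/4}$ in Lemma~\ref{lem:clt} matches that of \cite{CCKK} for distribution functions of maxima.

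\section{Contribution, outline and notation}

\subsection{Contribution}

We determine the exact order of $\sup_{\hat P}G(\hat P)$ over the class \eqref{eq:class}, for both distances, all $d\ge1$ and all $s>1/2$. The gain is free of the dimension for orthants and increases with the dimension for half-spaces. When $d\ge2$ and $s>(d+1)/2$, linear estimators with bounded kernels miss the half-space gain by a power of $n$.

Here is an informal explanation. Removing the noise below scale $h$ lowers the maximum of the empirical process by about $\sqrt h$. The price is a bias, whose mean square over $\cC$ is at most of order $nh^{2s+k}\cdot h$ on the same scale. For half-spaces, the bias can be far larger at a few sets, and this limits linear estimators. Clipping caps the damage at those sets, and the maximum is unlikely to occur there.

We obtain orders, not sharp constants. The estimator \eqref{eq:est} uses the knowledge of $s$ and $L$, and it need not be a probability measure.

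\subsection{Outline}

Section~\ref{sec:res} states the statistical results. Section~\ref{sec:gauss} states three results on the maximum of the limiting Gaussian process, which allow us to avoid logarithmic losses. The proofs are in Sections~\ref{sec:pres} and~\ref{sec:pgauss}. Section~\ref{sec:tools} contains the lemmas.

\subsection{Notation}

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,s,L$ and on constants fixed in the statement at hand. All estimates are uniform in $f\in\cF$. We write $Pg=\int g\,\rd P$, $\|\cdot\|$ for the supremum norm on $\cC$, $\|\cdot\|_2$ for the norm of $L^2(P_0)$, and $\sd$ for the standard deviation. For $A\subset\R^d$, $A^r$ is the $r$-neighbourhood of $A$ and $|A^r|$ is its volume.

We use a pseudo-metric $\rho$ on $\cC$. For orthants, $\rho(H_a,H_b)=\max_i|F_i(a_i)-F_i(b_i)|$, where the $F_i$ are the marginal c.d.f.s. For half-spaces, $\rho=|v-\tilde v|+|t-\tilde t|$, with $t$ and $\tilde t$ truncated to $[-1,1]$. In both cases $\cC$ is compact and $P(H\triangle H')\lesssim\rho(H,H')$. Also, for $K\ge1$,
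\begin{equation}\label{eq:doubling}
\text{a ball of radius $Kr$ contains at most $CK^d$ points that are $r$-separated.}
\end{equation}

Let $B$ be the $P$-Brownian bridge, so that $\Cov(B(g),B(\tilde g))=P(g\tilde g)-Pg\,P\tilde g$. Write $B(H)=B(\ind_H)$ and
\begin{gather*}
M=\|B\|,\qquad M^+=\max_{\cC}B,\qquad \cN(\e)=\{H:|B(H)|\ge M-\e\},\\
\cC_\eta=\{H\in\cC:\eta\le P(H)\le1-\eta\}\qquad(0<\eta<1/2).
\end{gather*}
The symbol $C_\eta$ denotes a quantity of the form $\exp(C\eta^{-C})$. We always take continuous versions of Gaussian processes. By Dudley's bound and Gaussian concentration, a centred Gaussian process $V$ with $\sd V(H)\le\sigma\le1/2$ and $\sd\{V(H)-V(H')\}\lesssim\sqrt{\rho(H,H')}$ satisfies
\begin{equation}\label{eq:dudley}
(\EE\|V\|^2)^{1/2}\lesssim\sigma\sqrt{\log(1/\sigma)} .
\end{equation}

\section{Results for the minimax gain}\label{sec:res}

In this section, $d\ge1$, $s>1/2$, and $\cF$ is the class \eqref{eq:class}. Recall that $k=1$ for orthants and $k=d$ for half-spaces.

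\begin{theorem}[Exact order of the gain]\label{thm:main}
There are constants $c,C$ such that, for all large $n$,
\[
c\,n^{-\frac12-\frac1{4s+2k}}\le\sup_{\hat P}G(\hat P)\le C\,n^{-\frac12-\frac1{4s+2k}} .
\]
The first inequality is achieved by $\hat P_{n,m}$ with $m=\lceil C'n^{1/(2s+k)}\rceil$, for suitable constants $K$ and $C'$.
\end{theorem}

The theorem can be restated in terms of the number of observations that smoothness is worth.

\begin{corollary}[Deficiency]\label{cor:def}
Let $\Delta_n=n^{1-1/(4s+2k)}$. There are constants $c,C$ such that the following holds for large $n$. If $n\le N\le n+c\Delta_n$, the estimator of Theorem~\ref{thm:main} has smaller risk than $P_N$ at every $f\in\cF$. If $N\ge n+C\Delta_n$, every estimator based on $n$ observations has larger risk than $P_N$ at some $f\in\cF$.
\end{corollary}

For example, take $s=1$, which corresponds to two derivatives of the c.d.f. The deficiency has order $n^{5/6}$ in Kolmogorov distance and $n^{1-1/(2d+4)}$ in half-space distance. The quadratic expansions of \cite{Leblanc,Ouimet} correspond to the order $n^{2/3}$.

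\begin{theorem}[Linear estimators]\label{thm:linear}
Assume $s>(d+1)/2$ and fix $C_0$. For large $n$, every linear estimator with $\sup_{H,x}|\varphi_H(x)|\le C_0$ satisfies
\[
G(\hat P)\le C\,n^{-\frac12-\frac1{4s+2}}\sqrt{\log n}.
\]
In particular, for half-spaces and $d\ge2$, no such estimator attains the order in Theorem~\ref{thm:main}.
\end{theorem}

\section{Results for the maximum of the Brownian bridge}\label{sec:gauss}

Throughout this section, $f\in\cF$. For $r>0$, let $T_r$ be a maximal $r$-separated subset of $\cC_\eta$. For $t\in T_r$, put
\[
\mathcal V_t=\{H\in\cC_\eta:\rho(H,t)\le r\},\qquad D_t=r^{-1/2}\Big(M^+-\max_{\mathcal V_t}B\Big).
\]
The first result says that, at every scale, a bounded number of these balls compete for the maximum on average.

\begin{proposition}[Near-maximizers]\label{prop:near}
For all $q\ge1$, $K\ge1$ and $r,\e>0$:
\begin{enumerate}
\item[(i)] $\PP\{\cN(\eta^{1/4})\not\subset\cC_\eta\}\le C(q)\,\eta^q$.
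\item[(ii)] $\sum_{t\in T_r}\PP(D_t\le K)\le C_\eta K^{2d}$.
\item[(iii)] The probability that there exist $H\in\cC_\eta$ and $H'\in\cC$ with $\rho(H,H')\ge r$ and $B(H)\wedge B(H')\ge M^+-\e$ is at most $C_\eta\e/\sqrt r$.
\end{enumerate}
\end{proposition}

The second result says that a small process has its typical size at the maximizer of $|B|$, without the logarithm in \eqref{eq:dudley}.

\begin{proposition}[Noise at the maximum]\label{prop:noise}
Let $h,\sigma\in(0,1]$. Let $V$ be a centred process on $\cC'\subset\cC$, jointly Gaussian with $B$, such that
\[
\sd V(H)\le C_0\sigma\sqrt h,\qquad \sd\{V(H)-V(H')\}\le C_0\sqrt{\rho(H,H')} .
\]
Assume that every variable $\zeta$ of the form $V(H)$ or $V(H)-V(H')$ satisfies
\begin{equation}\label{eq:weak}
\|\Cov(B(\cdot),\zeta)\|\le C_0\sqrt h\,\sd\zeta .
\end{equation}
Then, for $u\ge1$,
\begin{equation}\label{eq:noise}
\PP\big\{|V(H)|>Cu\sigma^{3/4}\sqrt h\ \text{ for some }H\in\cC'\cap\cC_\eta\cap\cN(\sqrt h)\big\}\le C_\eta e^{-u^2/4}.
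\end{equation}
If $\cC'=\cC$ and $\tau$ maximizes $|B|$, then $\EE V(\tau)^2\lesssim h$.
\end{proposition}

The third result says that the maximizer avoids any prescribed small part of $\cU$.

\begin{proposition}[Location of the maximum]\label{prop:loc}
For $A\subset U_1$, $\e>0$ and $0<r\le r_0$:
\begin{enumerate}
\item[(i)] $\PP\{H_a\in\cN(\e)\text{ for some }a\in A\}\lesssim\e/\sqrt r+|A^r|^c$.
\item[(ii)] $\PP\{\cN(\e)\text{ meets both }\cU\text{ and }\cC\setminus\cU\}\lesssim\e^c$.
\item[(iii)] $\PP\{\cN(1)\subset\cU\}\ge c$.
\end{enumerate}
\end{proposition}

\section{Proof of the results for the minimax gain}\label{sec:pres}

Lemma~\ref{lem:clt} gives
\begin{equation}\label{eq:emp}
\sqrt n\,R(P_n,f)=\EE M+O(n^{-1/4}\log n),\qquad \EE M\asymp1 .
\end{equation}
If $h\asymp n^{-1/(2s+k)}$, the error term is $o(\sqrt h)$, because $4s+2k>4$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}, first inequality]
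\emph{Step 1: the smoothed bridge.}
Put $Y(H)=B(\Pi\ind_H)$ and $Z=B-Y$. On each fibre, $\ind_H$ jumps at most once. So $(I-\Pi)\ind_H$ is bounded and is supported on at most one cell per fibre, and $\sd Z(H)\lesssim\sqrt h$. If $g$ is supported on a set of probability $O(h)$, and $h$ is small, then
\begin{equation}\label{eq:support}
|\Cov(B(H),B(g))|\le2P|g|\lesssim\sqrt h\,(Pg^2)^{1/2}\lesssim\sqrt h\,\sd B(g).
\end{equation}
Proposition~\ref{prop:noise} and \eqref{eq:dudley} therefore give
\begin{equation}\label{eq:Z}
\EE Z(\tau)^2\lesssim h,\qquad \EE\|Z\|^2\lesssim h\log(1/h).
\end{equation}

Let $\mathcal A$ be the $\sigma$-field generated by $B(p)$, $p\in\mathcal P$, and let $\bar Z(H)=\EE[Z(H)\mid\mathcal A]$. Let $\bar f$ be the cellwise average of $f$. For $g=(I-\Pi)\ind_H$ and $p\in\mathcal P$, we have $p\bar f\in\mathcal P$, so
\[
|P(gp)|=|P_0\{gp(f-\bar f)\}|\lesssim\sqrt h\,\|g\|_2\|p\|_2\lesssim h\|p\|_2 .
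\]
Since $\mathcal P$ contains the constants, it follows that $\sd\bar Z(H)\lesssim h$. By \eqref{eq:dudley}, $\EE\|\bar Z\|=o(\sqrt h)$.

\emph{Step 2: the gain in the absence of bias.}
Let $\tilde M=\max\{\sup_{\cU}|Y|,\ \sup_{\cC\setminus\cU}|B|\}$. We claim that there is a constant $c_0>0$ such that, for small $h$,
\begin{equation}\label{eq:gain}
\EE\tilde M\le\EE M-c_0\sqrt h .
\end{equation}
Let $H^*$ be an $\mathcal A$-measurable maximizer of $|Y|$ over $\cC$. Let $\varsigma$ be the sign of $Y(H^*)$, and let $E=\{H^*\in\cU\}$. Since $H^*\in\cN(2\|Z\|)$, Proposition~\ref{prop:loc}(iii) and \eqref{eq:Z} give $\PP(E)\ge p_0$ for a constant $p_0>0$.

By Proposition~\ref{prop:loc}(ii), outside an event of probability $O(h^c)$, we have $2\|Z\|\le h^{1/4}$ and $\cN(h^{1/4})$ lies entirely in $\cU$ or entirely outside it. In that case, $\tilde M=|Y(H^*)|$ on $E$ and $\tilde M=M$ on $E^c$. Both $\tilde M$ and $|Y(H^*)|$ are always within $\|Z\|$ of $M$. Using the Cauchy--Schwarz inequality and then conditioning on $\mathcal A$, we get
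\begin{equation}\label{eq:gap}
\EE(M-\tilde M)=\EE[\{M-\varsigma Y(H^*)\}\ind_E]+o(\sqrt h)=\EE[\{M-\varsigma B(H^*)\}\ind_E]+o(\sqrt h).
\end{equation}
The last integrand is nonnegative. It suffices to show that it exceeds $c\sqrt h$ with probability at least $c$.

On $E$ we may take $H^*=H_a$ with $a\in U_1$, since $Y$ changes sign on passing to the opposite half-space. For a small constant $\kappa$, put
\[
g_a=\ind_{H_{a+\kappa he_d}}-\ind_{H_a},\qquad V(H_a)=B(\Pi g_a),
\]
where $e_d$ is the last basis vector. The fibres that meet the support of $g_a$ have length at least $3/(8d)$, so their cells have length $\asymp h$. Hence $\|g_a\|_2^2\asymp\kappa h$ and $\|\Pi g_a\|_2^2\lesssim\kappa^2h$. On $E$,
\[
M-\varsigma B(H^*)\ge\varsigma B(g_a)\ge\varsigma\zeta-|V(H^*)|-2\|\bar Z\|,
\]
where $\zeta=(Z-\bar Z)(H_{a+\kappa he_d})-(Z-\bar Z)(H_a)$. Given $\mathcal A$, the variable $\zeta$ is centred normal. Its variance is the squared $L^2(P)$-distance from $g_a$ to $\mathcal P$, which is at least
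\[
L^{-1}(\|g_a\|_2^2-\|\Pi g_a\|_2^2)\ge c_1\kappa h
\]
for small $\kappa$. Thus $\PP(E,\ \varsigma\zeta\ge\sqrt{c_1\kappa h})\ge0.15p_0$.

By \eqref{eq:support}, Proposition~\ref{prop:noise} applies to $V$ with $\sigma=\kappa$ and a fixed $\eta$ such that $\cU\subset\cC_\eta$. Choose $u$ so that the bound in \eqref{eq:noise} is at most $0.05p_0$. Then choose $\kappa$ so that $Cu\kappa^{3/4}\le\sqrt{c_1\kappa}/4$. For small $h$, with probability at least $0.05p_0$, the event $E$ occurs and one of the following holds:
\[
H^*\notin\cN(\sqrt h)\qquad\text{or}\qquad M-\varsigma B(H^*)\ge\sqrt{c_1\kappa h}/2 .
\]
In the first case, $M-\varsigma B(H^*)>\sqrt h$. With \eqref{eq:gap}, this proves \eqref{eq:gain}.

\emph{Step 3: bias and clipping.}
Let $B_n=\sqrt n(P_n-P)$, $Y_n(H)=B_n(\Pi\ind_H)$ and $b(H)=\sqrt n\,P(\ind_H-\Pi\ind_H)$. For $H\in\cU$, the normalized error of $\hat P_{n,m}$ is
\[
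B_n(H)-[B_n(H)-Y_n(H)+b(H)]_{K\sqrt h}.
\]
Its absolute value is at most $|B_n(H)|+K\sqrt h$. It is also at most $\max\{|Y_n(H)-b(H)|,\ |B_n(H)|-K\sqrt h\}$. Use the first bound on the nonrandom set $\mathcal B=\{H\in\cU:|b(H)|>c_0\sqrt h/5\}$, and the second on the rest of $\cU$. This gives
\[
\sqrt n\|\hat P_{n,m}-P\|\le\max\Big\{\sup_{\cC\setminus\cU}|B_n|,\ \ \sup_{\cU}|Y_n|+\tfrac{c_0}5\sqrt h,\ \ \|B_n\|-K\sqrt h,\ \ \sup_{\mathcal B}|B_n|+K\sqrt h\Big\}.
\]

The right side is a supremum of the empirical process with nonrandom shifts, and Lemma~\ref{lem:clt} applies to it. Indeed, the indicators have polynomial bracketing numbers. For $a\in U_1$, the function $\Pi\ind_{H_a}(x)$ is bounded and $O(1/h)$-Lipschitz in $a$, apart from a factor $\ind_{\{x'\le a'\}}$ in the orthant case. So we may replace $(B_n,Y_n)$ by $(B,Y)$ at a cost $o(\sqrt h)$ in expectation. Since $M-\tilde M\le|Z(\tau)|$, the resulting maximum is at most
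\[
\tilde M+\tfrac{c_0}5\sqrt h+(|Z(\tau)|-K\sqrt h)_++2K\sqrt h\,\ind\{\mathcal B\cap\cN(2K\sqrt h)\ne\emptyset\}.
\]
By \eqref{eq:Z}, we can fix $K$ so that the third term has mean at most $c_0\sqrt h/5$. Let $J\ge1$ be a constant. Proposition~\ref{prop:loc}(i) with $r=Jh$, together with Lemma~\ref{lem:bias}, bounds the mean of the last term by
\[
CK\sqrt h\,\big\{KJ^{-1/2}+(J^dnh^{2s+k})^c\big\}.
\]
Choose $J$ large and then $C'$ large. Since $nh^{2s+k}\le C'^{-(2s+k)}$, this too is at most $c_0\sqrt h/5$. By \eqref{eq:emp} and \eqref{eq:gain}, $\sqrt n\,G(\hat P_{n,m})\ge c_0\sqrt h/5$ for large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}, second inequality]
We bound the average gain under a prior on $\cF$. Let $h=C_1n^{-1/(2s+k)}$, where $C_1$ is a large constant. Fix $\e\in(0,1/4)$ with $s-3\e>1/2$, and put $\delta=h^{s-3\e}=o(\sqrt h)$. In this proof, $B$ and $M$ refer to $P_0$.

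\emph{Step 1: the prior.}
Let $\lambda(\omega)$, $\omega\in\mathbb Z^d$, be the weights of Lemma~\ref{lem:weights}. With independent standard normal coefficients, put
\[
\vartheta(x)=\sum_\omega\sqrt{\lambda(\omega)}\,\{\xi_\omega\cos(\omega\cdot x)+\xi'_\omega\sin(\omega\cdot x)\},\qquad \theta=(\vartheta-P_0\vartheta)|_{\cS}.
\]
The law $\gamma$ of $\theta$ is a nondegenerate Gaussian measure on a space $\mathcal E$ of functions with $P_0$-mean zero, and $\dim\mathcal E\lesssim h^{-d}$. Let $\Sigma$ be its covariance operator and $|\cdot|_\gamma$ its Cameron--Martin norm. Define
\[
\|\theta\|_*=n^{-1/2}\big(\|\theta\|_{W^s}+[\theta]_{1/2}+\delta^{-1}\|\theta\|_\infty\big),\qquad \cK=\{\theta\in\mathcal E:\|\theta\|_*\le1\}.
\]
If $\theta\in\cK$, then $f_\theta=1+n^{-1/2}\theta$ belongs to $\cF$, and $|f_\theta-1|\le\delta$. Our prior is $\gamma(\cdot\mid\cK)$.

Write $\om=1+|\omega|$. By Lemma~\ref{lem:weights}, for each fixed $\beta>\e$,
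\begin{equation}\label{eq:trace}
n^{-1}\sum_\omega\lambda(\omega)\om^{2\beta}\lesssim C_1^{-(2s+k)}h^{2(s-\beta)} .
\end{equation}
Take $\beta=s$ for the first term of $\|\theta\|_*$. Take $\beta=1/2+\e$ and $\beta=2\e$, with Kolmogorov's continuity criterion, for the other two. The first term has mean at most $1/8$ when $C_1$ is large, and the other two have mean $O(h^c)$.

Moreover, $\|\cdot\|_*\lesssim h^c|\cdot|_\gamma$. For the last two terms this follows from their means. For the first it follows from $n^{-1}\max_\omega\lambda(\omega)\om^{2s}\lesssim h^k$. Gaussian concentration now gives
\begin{equation}\label{eq:half}
\gamma(\cK/2)\ge1-\exp(-h^{-c}).
\end{equation}

\emph{Step 2: removing the constraint from the posterior.}
Choose a smooth function $\ell$ with $\ell(u)=-\log(1+u)$ for $|u|\le\delta$ and $|\ell''-1|\lesssim\delta$ on $\R$. Let $\tilde\pi$ be the law on $\mathcal E$ proportional to
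\[
\exp\Big\{-\sum_i\ell\big(n^{-1/2}\theta(X_i)\big)\Big\}\,\gamma(\rd\theta).
\]
The posterior is $\pi=\tilde\pi(\cdot\mid\cK)$. The mean of the posterior measure is the prior. So, by \eqref{eq:half}, $\pi(\cK/2)\ge1/2$ except on an event of probability $O(n^{-1})$.

Since $\ell$ is convex, Lemma~\ref{lem:known}(b) applies to $\tilde\pi$ in the norm $|\cdot|_\gamma$. Write $\tilde\pi(\cK/2)=\Phi(z)$, where $\Phi$ is the standard normal c.d.f. For some $D\ge h^{-c}$,
\[
\tilde\pi(t\cK)\ge\Phi\{z+(2t-1)D\},\qquad t\ge1 .
\]
If $\pi(\cK/2)\ge1/2$, then $\Phi(z+D)\le2\Phi(z)$. The ratio $\Phi(z+D)/\Phi(z)$ decreases in $z$, so this forces $z\ge-D/2$. Therefore $\int_{\cK^c}\|\theta\|_*\,\rd\tilde\pi\le\exp(-h^{-c})$.

We may assume that $0\le\hat P\le1$. The normalized loss is
\[
\sup_H|T(H)-P_0(\theta\ind_H)|,\qquad T=\sqrt n(\hat P-P_0),
\]
and it is at most $\sqrt n(1+\|\theta\|_*)$. Hence its mean under $\pi$ is at least its mean under $\tilde\pi$, minus $O(n^{-1})$.

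\emph{Step 3: the posterior is nearly Gaussian.}
Give $\mathcal E$ the Euclidean norm $|p|_Q^2=\|p\|_2^2+|p|_\gamma^2$. By \eqref{eq:trace},
\[
\sup_{|p|_Q\le1}p(x)^2\le\operatorname{Var}_\gamma\theta(x)\lesssim nh^{2(s-2\e)} .
\]
Apply Lemma~\ref{lem:known}(c) with $t=\delta$ to a $Q$-orthonormal basis, and use $|f_\theta-1|\le\delta$. Outside an event of probability $O(n^{-1})$, we obtain $|P_np^2-\|p\|_2^2|\le2\delta|p|_Q^2$ for all $p\in\mathcal E$. In that basis, the Hessian of the negative log-density of $\tilde\pi$ then lies everywhere between $(1-C\delta)I$ and $(1+C\delta)I$.

Let $\xi$ be standard Gaussian in $(\mathcal E,|\cdot|_Q)$, and let $\Psi$ be the Brenier map from its law to $\tilde\pi$. Apply Lemma~\ref{lem:known}(a) to $\Psi$ and to its inverse. The symmetric Jacobian of $\Psi$ has all its eigenvalues in $[1-C\delta,1+C\delta]$, so $\Psi-I$ is $C\delta$-Lipschitz. After centring, the process $H\mapsto P_0\{(\Psi(\xi)-\xi)\ind_H\}$ thus has sub-Gaussian increments of scale $C\delta\sqrt{\rho(H,H')}$. By Dudley's bound, its supremum norm has mean $O(\delta)$.

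Put $Y(H)=P_0(\xi\ind_H)$. By symmetry and convexity, adding a nonrandom function to $Y$ cannot decrease $\EE\|Y\|$. It follows that $\sqrt n$ times the Bayes risk of any estimator is at least $\EE\|Y\|-C\delta$.

\emph{Step 4: comparison with the empirical measure.}
On functions of mean zero, the covariance operator of $Y$ is $I-(I+\Sigma)^{-1}$. We can therefore write $B=Y+Z$, where $Z$ is independent of $Y$ and has covariance operator $(I+\Sigma)^{-1}$. With $g=\ind_H-P_0(H)$,
\[
\operatorname{Var}Z(H)=\min_{p\in\mathcal E}\big\{\|g-p\|_2^2+|p|_\gamma^2\big\}\lesssim h .
\]
For the inequality, take for $p$ the centred restriction to $\cS$ of the Fourier sum of $\ind_{H\cap\cS}$ over the support of $\lambda$, and use \eqref{eq:loss}.

The increments of $Z$ have smaller variance than those of $B$. Condition \eqref{eq:weak} holds for $V=Z$, because $\Cov(B(H),\zeta)=\Cov(Z(H),\zeta)$. Proposition~\ref{prop:noise} yields
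\[
\EE\|Y\|\ge\EE M-\EE|Z(\tau)|\ge\EE M-C\sqrt h .
\]
Finally, for $\theta\in\cK$, the covariance of the bridge of $f_\theta$ is at most $1+\delta$ times that of $B$. By \eqref{eq:emp}, $\sqrt n\,R(P_n,f_\theta)\le\EE M+o(\sqrt h)$. The prior mean of $R(P_n,f_\theta)-R(\hat P,f_\theta)$ is therefore at most $C\sqrt{h/n}$, and so is $G(\hat P)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:def}]
By \eqref{eq:emp}, uniformly in $N\ge n$ and $f\in\cF$,
\[
\sqrt n\,\{R(P_n,f)-R(P_N,f)\}=(1-\sqrt{n/N})\,\EE M+o(\Delta_n/n).
\]
Both claims follow by comparing this with Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:linear}]
We may assume that $G(\hat P)\ge0$. A bar will denote centring under $P_0$. Put $u_H=\varphi_H-\ind_H$. The bias is bounded by the risk, so $|P_0(fu_H)|\lesssim n^{-1/2}$ for all $f\in\cF$ and $H\in\cC$. Since $s>(d+1)/2$, the Sobolev embedding shows that $1+c\bar p\in\cF$ whenever $\|p\|_{W^s}\le1$. Hence
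\[
|P_0(p\,\bar u_H)|\lesssim n^{-1/2}\|p\|_{W^s}.
\]
Let $h=n^{-1/(2s+1)}$. Let $Q$ be the operator that extends a function by zero, convolves it with a smooth symmetric probability density supported at scale $h$, and restricts the result to $\cS$. It is a self-adjoint contraction of $L^2(P_0)$, and $\|Qp\|_{W^s}\lesssim h^{-s}\|p\|_2$. By duality, $\|Q\bar u_H\|_2\lesssim h^{-s}n^{-1/2}=\sqrt h$. Also, $\|Q\bar\ind_H-\bar\ind_H\|_2\lesssim\sqrt h$, because $\cS$ and $H\cap\cS$ are convex. Thus $\|Q\bar\varphi_H-\bar\ind_H\|_2\lesssim\sqrt h$.

Let $\mathbb W$ be an isonormal process on $L^2(P_0)$, and take maxima over an $n^{-1}$-net of $\cC$. Using Lemma~\ref{lem:clt}, symmetry, and the fact that $Q$ is a contraction, we get
\begin{align*}
\sqrt n\,R(\hat P,1)+Cn^{-1/4}\log n&\ge\EE\max_H|\mathbb W(\bar\varphi_H)|\ge\EE\max_H|\mathbb W(Q\bar\varphi_H)|\\
&\ge\EE\sup_{H\in\cC}|\mathbb W(\bar\ind_H)|-C\sqrt{h\log n}.
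\end{align*}
The result follows from \eqref{eq:emp} with $f=1$.
\end{proof}

\section{Proof of the results for the maximum of the Brownian bridge}\label{sec:pgauss}

\begin{proof}[\bf Proof of Proposition~\ref{prop:near}]
(i) We may assume that $\eta$ is small. Outside $\cC_\eta$, the variance of $B$ is at most $\eta$. By \eqref{eq:dudley} and concentration, $\sup_{\cC\setminus\cC_\eta}|B|$ exceeds $\eta^{1/4}$ with probability at most $\exp(-c\eta^{-1/2})$. For any $j$, the class $\cC$ contains nested sets of probabilities $i/(j+1)$, $1\le i\le j$. The values of $B$ at these sets have a bounded joint density, so $\PP(M\le2\eta^{1/4})\le C(j)\eta^{j/4}$. Take $j\ge4q$.

(ii) We first record a decoupling inequality. Let $\xi$ be standard normal and jointly Gaussian with $B$. Suppose that $e=\Cov(B(\cdot),\xi)$ satisfies $\|e\|\le\Gamma\sqrt r$. Define $D_t^\perp$ like $D_t$, with $B-\xi e$ in place of $B$. It is independent of $\xi$, and $|D_t-D_t^\perp|\le2\Gamma|\xi|$. Since $\PP(|\xi|\le1)\ge1/2$,
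\begin{equation}\label{eq:dec0}
\PP(D_t^\perp\le K)\le2\,\PP(D_t\le K+2\Gamma).
\end{equation}
Splitting according to the integer part of $|\xi|$, we get, for integers $j\ge0$,
\begin{equation}\label{eq:dec}
\PP(D_t\le1,\ |\xi|\ge j)\le2\sum_{i\ge j}e^{-i^2/2}\,\PP\{D_t\le1+2\Gamma(i+2)\}.
\end{equation}

Let $N(r,K)$ be the sum in (ii), and let $N^*(r)=\sup_{r'\ge r}N(r',1)$, which is finite. If $D_t\le K$, then the point of $\mathcal V_t$ at which $B$ is largest lies in a ball $\mathcal V_{t'}$ of scale $K^2r$ with $D_{t'}\le1$. By \eqref{eq:doubling}, each $t'$ arises from at most $CK^{2d}$ points $t$. So
\begin{equation}\label{eq:scale}
N(r,K)\le CK^{2d}N^*(r).
\end{equation}

For each $t$, take the variable $\xi$ given by Lemma~\ref{lem:peak} at the set $t$, with $\Gamma=C\eta^{-C}$. If $D_t^\perp\le K$ and $\xi>\Gamma K$, then all maximizers of $B$ lie within $\Gamma r$ of $t$. This can hold for at most $C\Gamma^d$ points $t$ at once. By independence,
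\[
\sum_t\PP(D_t^\perp\le K)\le C\Gamma^d/\Phi(-\Gamma K).
\]
Use this bound when $|\xi|<j$, and use \eqref{eq:dec} and \eqref{eq:scale} otherwise. For every $r'\ge r$,
\[
N(r',1)\le\frac{C\Gamma^d}{\Phi\{-\Gamma(1+2\Gamma j)\}}+C\Gamma^{2d}N^*(r)\sum_{i\ge j}(i+2)^{2d}e^{-i^2/2}.
\]
If $j$ is a large enough multiple of $\lceil\Gamma\rceil$, the last term is at most $N^*(r)/2$. Hence $N^*(r)\le\exp(C\Gamma^6)$, and \eqref{eq:scale} gives (ii).

(iii) Work at the scale $r_1=r/(\Gamma+1)$, with the same variables $\xi$. We may assume that $\e\le\sqrt{r_1}$. On the event in question, some $t\in T_{r_1}$ satisfies
\[
D_t\le1\qquad\text{and}\qquad\Big|\max_{\mathcal V_t}B-\max_{\rho(\cdot,t)\ge\Gamma r_1}B\Big|\le\e .
\]
Given $B-\xi e$, the difference of these two maxima increases in $\xi$ with slope at least $\sqrt{r_1}/\Gamma$. So $\xi$ must lie in an interval of length $2\Gamma\e/\sqrt{r_1}$. The probability is therefore at most
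\[
\frac{2\Gamma\e}{\sqrt{r_1}}\sum_{i\ge0}e^{-i^2/2}\sum_t\PP\{D_t^\perp\le1+2\Gamma(i+1)\}.
\]
By \eqref{eq:dec0} and (ii), this is at most $C_\eta\e/\sqrt r$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:noise}]
By symmetry, it is enough to consider sets $H$ with $B(H)\ge M^+-\sqrt h$. Such a set lies in some $\mathcal V_t$, $t\in T_h$, with $D_t\le1$.

Chain $V$ on $\cC'\cap\mathcal V_t$ along nets of mesh $h2^{-l}$, $l\ge1$, counting the value at a starting point as the link of level $0$. There are at most $C2^{ld}$ links of level $l$. Each has standard deviation at most
\[
C\sqrt h\min(\sigma,2^{-l/2})\le C\sqrt h\,\sigma^{3/4}2^{-l/8}.
\]
If every standardized link of level $l$ is at most $\lceil u\rceil+l$ in absolute value, for all $l$, then $|V|\le Cu\sigma^{3/4}\sqrt h$ on $\cC'\cap\mathcal V_t$.

By \eqref{eq:weak}, inequality \eqref{eq:dec} applies to each standardized link, with $\Gamma=C_0$. Sum it over the links and over $t$, and use Proposition~\ref{prop:near}(ii). The probability in \eqref{eq:noise} is at most
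\[
C_\eta\sum_{l\ge0}2^{ld}\sum_{i\ge\lceil u\rceil+l}(i+2)^{2d}e^{-i^2/2}\le C_\eta e^{-u^2/4}.
\]

For the last assertion, take $\eta=u^{-c}$, with $c$ so small that $C_\eta\le e^u$ for large $u$. Together with Proposition~\ref{prop:near}(i), this gives
\[
\PP\{|V(\tau)|>Cu\sqrt h\}\le e^{u-u^2/4}+C(q)u^{-cq}.
\]
Choose $q>2/c$ and integrate.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:loc}]
Fix $\eta$ so that $H_a\in\cC_\eta$ for all $a\in U_4$. For $a,b\in U_4$ we have $\rho(H_a,H_b)\asymp|a-b|$. Every other member of $\cC$ is at distance at least $c$ from $\{H_a:a\in U_3\}$. By Proposition~\ref{prop:near}(iii), a maximizer of $B$ of the form $H_a$, $a\in U_4$, is almost surely the only maximizer. Let $\mu$ be the sub-probability law of its parameter $a$.

\emph{Step 1: $\mu$ is nearly translation invariant.}
For $w\in\R^d$, let $\phi_w(x)=x+w$ for orthants and $\phi_w(x)=x+(w_d+w'\cdot x')e_d$ for half-spaces. This map preserves volume, permutes $\cC$, and sends $H_a$ to $H_{a+w}$.

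Let $p$ be the Lebesgue density of $P$ on $\R^d$, and let $p_w=p\circ\phi_w$. From one white noise $\mathbb W$, construct
\[
B^w(H)=\int\Big(\ind_H-\int_Hp_w\Big)\sqrt{p_w}\,\rd\mathbb W,\qquad B=B^0 .
\]
Then $B^w$ has the law of $H\mapsto B(\phi_wH)$.

Let $|w|\le\delta$, with $\delta$ small. By \eqref{eq:class}, $(\sqrt{p_w}-\sqrt p)^2\lesssim\delta$ outside a layer of width $C\delta$ around $\partial\cS$. Inside the layer it is bounded. For $a,b\in U_4$, the part of $H_a\triangle H_b$ near $\cS$ lies in at most $d$ slabs of width $C|a-b|$. If $r_0$ is small, each facet of $\cS$ is either transversal to such a slab or at a fixed distance from it. Consequently,
\[
\int(\sqrt{p_w}-\sqrt p)^2\lesssim\delta,\qquad\int_{H_a\triangle H_b}(\sqrt{p_w}-\sqrt p)^2\lesssim\delta|a-b| .
\]
So $\Delta=B^w-B$ satisfies $\sd\Delta(H)\lesssim\sqrt\delta$ and $\sd\{\Delta(H_a)-\Delta(H_b)\}\lesssim\sqrt{\delta|a-b|}$. Apply Dudley's bound and Markov's inequality at each dyadic scale. Outside an event of probability $O(\delta^c)$,
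\[
\|\Delta\|\le\delta^{1/3},\qquad|\Delta(H_a)-\Delta(H_b)|\le\delta^{1/3}\sqrt{|a-b|}\quad\text{for }a,b\in U_4,\ |a-b|\ge\delta^2 .
\]

Let $H$ and $H^w$ maximize $B$ and $B^w$. Then $0\le M^+-B(H^w)\le\Delta(H^w)-\Delta(H)$. Suppose that one of the two sets has a parameter in $U_3$, and that the other does not have a parameter within $\delta^2$ of it. Outside the exceptional event, there is then a dyadic $r\ge c\delta^2$ with
\[
\rho(H,H^w)\ge r,\qquad B(H^w)\ge M^+-C\delta^{1/3}\sqrt r .
\]
By Proposition~\ref{prop:near}(iii), this has probability $O\{\delta^{1/3}\log(1/\delta)\}$.

Let $0\le\chi\le1$ be a fixed smooth function that equals $1$ on $U_2$ and is supported in $U_3$. Put $\mu_\chi=\chi\mu$. If $|g|\le1$ and $g$ is $\delta^{-1}$-Lipschitz, applying the above coupling to $g\chi$ gives
\begin{equation}\label{eq:shift}
\Big|\int\{g(a-w)-g(a)\}\,\mu_\chi(\rd a)\Big|\lesssim\delta^c,\qquad|w|\le\delta .
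\end{equation}

\emph{Step 2: proof of (i).}
Let $\psi$ be a smooth symmetric probability density on the unit ball. Put $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$ and $\mu_\delta=\mu_\chi*\psi_\delta*\psi_\delta$. Then
\[
\mu_\delta-\mu_{\delta/2}=\mu_\chi*(\psi_\delta-\psi_{\delta/2})*(\psi_\delta+\psi_{\delta/2}).
\]
Convolving a bounded test function with the last factor makes it $O(1/\delta)$-Lipschitz. So \eqref{eq:shift} gives $\|\mu_\delta-\mu_{\delta/2}\|_{L^1}\lesssim\delta^c$. Summing over dyadic scales shows that $\mu_\chi$ is within $C\delta^c$ of $\mu_\delta$ in total variation.

For Borel sets $A'\subset U_2$, it follows that $\mu(A')\lesssim\delta^c+\delta^{-d}|A'|$. Optimizing over $\delta$ gives $\mu(A')\lesssim|A'|^c$.

Now suppose that $B(H_a)\ge M^+-\e$ for some $a\in A$. Either the maximizer of $B$ has a parameter in $A^r$, or it is at distance at least $cr$ from $H_a$. Proposition~\ref{prop:near}(iii) and the symmetry of $B$ give (i).

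\emph{Step 3: proof of (ii) and (iii).}
Let
\[
\nu(H)=P_0(H\mid H_{a^0})-P_0(H\mid\cS\setminus H_{a^0}).
\]
Then $\nu(H)=\Cov(B(H),B(g))$, where $g=\rd\nu/\rd P$ satisfies $Pg=0$ and $|g|\asymp1$. We have $|\nu|\le1$, with equality only at $H_{a^0}$ and, for half-spaces, at its opposite. By compactness, $|\nu|\le1-c$ outside $\cU$.

For a large constant $t$, the process $B+t\nu$ therefore has the property in (iii) with probability at least $1/2$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, $B$ has it with probability at least $\frac14\exp(-t^2Pg^2)$. This proves (iii).

For (ii), we may assume that $\e$ is small. By symmetry, suppose that $B(H_a)\ge M-\e$ for some $a\in U_1$, and that $H'\in\cN(\e)\setminus\cU$.

Assume first that $B(H')\ge M-\e$. For half-spaces this can always be arranged by passing to the opposite of $H'$. Then either $\rho(H_a,H')\ge\e$, or $a$ is within $C\e$ of $\partial U_1$. Both events have probability $O(\e^c)$, by Proposition~\ref{prop:near}(iii) and by (i) with $r=\e$.

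In the remaining case, $\cC$ is the class of orthants and
\[
\Big|\max_{\cU}B-\max_{\cC}(-B)\Big|\le\e .
\]
Here $\min_{\cC}\nu>-1$, so $\min_{\cU}\nu+\min_{\cC}\nu\ge c$ if $r_0$ is small. Given the part of $B$ independent of $B(g)$, the difference above increases in $B(g)$ with slope at least $c$. This case therefore has probability $O(\e)$.
\end{proof}

\section{Technical lemmas and tools}\label{sec:tools}

We first collect three known results. Part (a) is Caffarelli's contraction theorem \cite{Caffarelli}, in the form stated in \cite{CP}. Part (b) is the Bakry--Ledoux inequality \cite{BL}. Part (c) follows from the matrix Bernstein inequality \cite{Tropp}.

\begin{lemma}\label{lem:known}
Let $e^{-V_1}$ and $e^{-V_2}$ be smooth positive probability densities on $\R^p$.
\begin{enumerate}
\item[(a)] If $\nabla^2V_1\preceq\alpha I$ and $\nabla^2V_2\succeq\beta I\succ0$, then the Brenier map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{\alpha/\beta}$-Lipschitz.
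\item[(b)] If $\nabla^2V_2\succeq I$ and a set $A$ has mass $\Phi(z)$ under $e^{-V_2}$, then $A^r$ has mass at least $\Phi(z+r)$.
\item[(c)] Let $y_1,\dots,y_n$ be independent copies of a random vector $y\in\R^p$ with $|y|^2\le b$ and $\EE yy^\top\preceq2I$. For $0<t\le1$, the operator norm of $n^{-1}\sum_iy_iy_i^\top-\EE yy^\top$ exceeds $t$ with probability at most $2p\exp(-cnt^2/b)$.
\end{enumerate}
\end{lemma}

The next lemma reduces expected suprema to their Gaussian counterparts.

\begin{lemma}\label{lem:clt}
Let $\mathcal G$ be a class of functions bounded by $C_0$. Assume that, for $0<\e\le1$, it is covered by at most $(n/\e)^{C_0}$ brackets of $L^1(P)$-size $\e$. Then, uniformly over bounded functions $\alpha:\mathcal G\to\R$,
\[
\Big|\EE\sup_g\{\sqrt n(P_n-P)g+\alpha(g)\}-\EE\sup_g\{B(g)+\alpha(g)\}\Big|\lesssim n^{-1/4}\log n .
\]
\end{lemma}

\begin{proof}
Take brackets of size $n^{-2}$, and keep in each one a function that nearly maximizes $\alpha$. By Bernstein's inequality and Dudley's bound, this changes both expectations by $O(n^{-1/2}\log n)$. We are left with a sum of independent copies of a bounded centred vector $y\in\R^p$, where $\log p\lesssim\log n$. Let $z$ be a centred Gaussian vector with the same covariance.

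Put $\beta=n^{1/4}$ and $S(x)=\beta^{-1}\log\sum_je^{\beta x_j}$. Then $S(x)$ is within $\beta^{-1}\log p$ of $\max_jx_j$. The Hessian form $S''(x)[u,u]$ is $\beta$ times the variance of $(u_j)$ under weights proportional to $e^{\beta x_j}$. Replacing $x$ by $x+v$ multiplies each normalized weight by a factor between $e^{-2\beta|v|_\infty}$ and $e^{2\beta|v|_\infty}$. The same is then true of the variance.

Let $q(x)=\EE S''(x)[y,y]=\EE S''(x)[z,z]$, which is nonnegative. By Taylor's formula, uniformly in $x$ and in $t\in[1/2,2]$,
\begin{align*}
\EE S(x+y/\sqrt n)-S(x)&=\frac{q(x)}{2n}\{1+O(n^{-1/4})\},\\
\EE S(x+tz/\sqrt n)-S(x)&=\frac{t^2q(x)}{2n}\{1+O(n^{-1/4}\sqrt{\log n})\}.
\end{align*}
The second line uses the Cauchy--Schwarz inequality and $\EE(S''(x)[z,z])^2\le3q(x)^2$.

With $t_\pm=1\pm Cn^{-1/4}\sqrt{\log n}$, the first quantity lies between the values of the second at $t_-$ and $t_+$. Replacing the summands one at a time, we obtain
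\[
\EE S(\alpha+t_-z)\le\EE S\Big(\alpha+n^{-1/2}\sum_iy_i\Big)\le\EE S(\alpha+t_+z).
\]
Both bounds are within $|t_\pm-1|\,\EE|z|_\infty\lesssim n^{-1/4}\log n$ of $\EE S(\alpha+z)$.
\end{proof}

The following lemma provides a direction in which $B$ can be raised near a given set more than anywhere far from it.

\begin{lemma}\label{lem:peak}
There is $\Gamma=C\eta^{-C}$ with the following property. For $H\in\cC_\eta$ and $r>0$, there is a standard normal variable $\xi$, jointly Gaussian with $B$, such that $e=\Cov(B(\cdot),\xi)$ satisfies $\|e\|\le\Gamma\sqrt r$ and
\[
e(H_1)-e(H_2)\ge\sqrt r/\Gamma\qquad\text{whenever }\rho(H,H_1)\le r\text{ and }\rho(H,H_2)\ge\Gamma r .
\]
\end{lemma}

\begin{proof}
Let $\kappa=c\eta^d$. We claim that, for $0<\ell\le1$, there are sets $A_-\subset H$ and $A_+\subset\cS\setminus H$ such that
\begin{equation}\label{eq:layers}
\kappa\ell\le P(A_\pm)\le C\ell,\qquad P\{(H\triangle H')\cap(A_-\cup A_+)\}\ge\kappa\ell\quad\text{if }\rho(H,H')\ge\ell .
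\end{equation}

\emph{Orthants.} Let $X\sim P$, let $X^{(i)}$ be its $i$th coordinate, and put $W_i=F_i(X^{(i)})$. Up to null sets, $H=\{W\le u\}$ and $H'=\{W\le u'\}$. All the $u_i$ are at least $\eta$, and some $u_i$ is at most $1-\eta/d$. Given $X^{(i)}$, the law of the other coordinates is comparable to the uniform law on a simplex of size at most one. Hence
\begin{equation}\label{eq:cond}
\PP(W_j\le\eta/2\text{ for all }j\ne i\mid W_i)\ge c\eta^{d-1}.
\end{equation}
Put $\ell'=\eta\ell/(2d)$, $A_-=H\setminus\{W\le u-\ell'\}$ and $A_+=\{W\le u+\ell'\}\setminus H$, where $\ell'$ is subtracted from or added to every coordinate. The first part of \eqref{eq:layers} follows from \eqref{eq:cond}.

If $u'_i\le u_i-\ell'$ for some $i$, apply \eqref{eq:cond} with $W_i\in(u_i-\ell',u_i]$ to bound $P(A_-\setminus H')$ from below. Otherwise, all the $u'_j$ are at least $\eta/2$, and $u'_i\ge u_i+\ell'$ for some $i$. Then apply \eqref{eq:cond} with $W_i\in(u_i,u_i+\ell']$ to bound $P(A_+\cap H')$ from below.

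\emph{Half-spaces.} The points of $\cS$ at distance at least $c\eta$ from $\partial\cS$ form a convex set that meets both $H$ and its complement. So $\cS$ contains a ball of radius $c\eta$ centred on $\partial H$. Rescale and rotate it to the unit ball, with coordinates $(y_1,z)$, so that
\[
H=\{y_1\le0\},\qquad H'=\{v_1y_1+w\cdot z\le t\},\qquad v_1^2+|w|^2=1 .
\]
Let $A_\pm$ be the two halves of the part of the ball where $|y_1|\le\ell$.

If $v_1<0$, then $H$ and $H'$ disagree at one at least of the two points $(\pm y_1,z)$, for every $y_1\ne0$ and every $z$. If $v_1\ge0$, then $|t|+|w|\ge c\rho(H,H')\ge c\ell$. So $|t-w\cdot z|\ge c\ell$ on a fixed fraction of $\{|z|\le1/2\}$. For such $z$, the function $\ind_{H'}$ is constant on $|y_1|<c\ell$, while $\ind_H$ jumps at $y_1=0$. In both cases \eqref{eq:layers} follows.

\emph{Conclusion.} Put $g=\ind_{A_-}/P(A_-)-\ind_{A_+}/P(A_+)$ and $\nu(H')=P(g\ind_{H'})$. Then $Pg=0$, $|\nu|\le1$ and $c/\ell\le Pg^2\le2/(\kappa\ell)$. Moreover,
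\[
\nu(H)-\nu(H')=P(|g|\ind_{H\triangle H'}).
\]
This is at least $c\kappa$ if $\rho(H,H')\ge\ell$, and it is always at most $C\rho(H,H')/(\kappa\ell)$. Take $\ell=C_2r/\kappa^2$, with $C_2$ large, and $\xi=B(g)/\sqrt{Pg^2}$.

If this value of $\ell$ exceeds $1$, take $\xi$ independent of $B$ instead. For a suitable $\Gamma$, the number $\Gamma r$ then exceeds the diameter of $\cC$, and there is nothing to check.
\end{proof}

The last two lemmas are the places where the integer $k$ enters. The first shows that the bias is small at most sets.

\begin{lemma}\label{lem:bias}
Let $A=\{a\in U_1:\sqrt n\,|P(\ind_{H_a}-\Pi\ind_{H_a})|>\delta\sqrt h\}$. For $\delta>0$ and $J\ge1$,
\[
|A^{Jh}|\lesssim J^d\delta^{-2}nh^{2s+k}.
\]
\end{lemma}

\begin{proof}
Let $u=f-\Pi f$, extended by zero. Piecewise polynomial approximation on each fibre gives $\|u\|_2\lesssim h^s$. Since $\Pi$ is self-adjoint, $P(\ind_{H_a}-\Pi\ind_{H_a})=d!\,\beta(a)$, where $\beta(a)=\int_{H_a}u$. Put $u_1(x',t)=\int_{-\infty}^tu(x',z)\,\rd z$. This function vanishes at the endpoints of the cells.

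\emph{Orthants.} We have $|\beta(a)|\le\int|u_1(x',a_d)|\,\rd x'$, so $\beta(a)^2\lesssim h\int_{|x_d-a_d|\le h}u^2$. Therefore $A$ meets at most $C\delta^{-2}nh^{2s}$ of the slabs $\{jh\le a_d\le(j+1)h\}$. The claim follows.

\emph{Half-spaces.} Let $\hat u(x',\omega)$ be the Fourier transform of $u$ in the last variable. For every $a\in\R^d$,
\[
\beta(a)=\int u_1(x',a_d+a'\cdot x')\,\rd x'=\frac1{2\pi}\iint\frac{\hat u(x',\omega)}{i\omega}\,e^{ia\cdot(\omega x',\omega)}\,\rd\omega\,\rd x' .
\]
Write $\beta=\sum_{l\ge0}\beta_l$, where $\beta_0$ comes from $h|\omega|\le1$ and $\beta_l$ from $2^{l-1}<h|\omega|\le2^l$. The map $(x',\omega)\mapsto(\omega x',\omega)$ has Jacobian $|\omega|^{d-1}$. By Plancherel's theorem,
\[
\int_{\R^d}|\beta_l|^2=C\iint_{\text{band }l}|\hat u(x',\omega)|^2|\omega|^{-d-1}\,\rd\omega\,\rd x'\lesssim(h2^{-l})^{d+1}\|u\|_2^2 .
\]
The inequality is immediate for $l\ge1$. For $l=0$, note that the moments of $u$ of order less than $d$ vanish on each cell. So its $d$-fold primitive in $x_d$ has $L^2$-norm $O(h^d\|u\|_2)$. It remains to use $|\omega|^{-d-1}\le h^{1-d}|\omega|^{-2d}$.

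The spectrum of $\beta_l$ lies in a ball of radius $2^{l+1}/h$. Let $I$ range over the cubes of a grid of mesh $h$. The Plancherel--P\'olya inequality gives
\[
\sum_I\sup_I|\beta_l|^2\lesssim(2^l/h)^d\int|\beta_l|^2\lesssim2^{-l}h^{1+2s}.
\]
By the triangle inequality in $\ell^2$, $\sum_I\sup_I\beta^2\lesssim h^{1+2s}$. So $A$ meets at most $C\delta^{-2}nh^{2s}$ cubes, and the claim follows.
\end{proof}

The final lemma constructs the spectrum of the prior. Let $\hat g_H(\omega)$, $\omega\in\mathbb Z^d$, be the Fourier coefficients of $\ind_{H\cap\cS}$ on $[-\pi,\pi]^d$, and recall that $\om=1+|\omega|$.

\begin{lemma}\label{lem:weights}
Fix $\e\in(0,1/4)$. For small $h$, there is an even function $\lambda$ on $\mathbb Z^d$, with $0\le\lambda(\omega)\le(h\om)^{-1-\e}\ind_{\{h\om\le1\}}$, such that $\sum_\omega\lambda(\omega)\om^{2\beta}\lesssim h^{-k-2\beta}$ for each fixed $\beta>\e$, and
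\begin{equation}\label{eq:loss}
\sum_{\lambda(\omega)=0}|\hat g_H(\omega)|^2+\sum_{\lambda(\omega)>0}\frac{|\hat g_H(\omega)|^2}{\lambda(\omega)}\lesssim h\qquad\text{for all }H\in\cC .
\end{equation}
\end{lemma}

\begin{proof}
The set $H\cap\cS$ is convex, so its symmetric difference with its translate by $y$ has volume $O(|y|)$. By Parseval's identity,
\begin{equation}\label{eq:tail}
\sum_{\om\ge N}|\hat g_H(\omega)|^2\lesssim1/N .
\end{equation}
For half-spaces, take $\lambda(\omega)=(h\om)^{-1-\e}\ind_{\{h\om\le1\}}$. Both claims follow by summing over dyadic shells.

For orthants, the faces of the polytope $H\cap\cS$ are parallel to a fixed finite family of subspaces. Consider the integral of $e^{i\omega\cdot x}$ over a face parallel to $E$, and let $\omega_E$ be the projection of $\omega$ on $E$. The integral is bounded. By the divergence theorem, it is also at most $|\omega_E|^{-1}$ times the sum of the moduli of the integrals over the facets of that face. Iterating, we obtain
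\[
|\hat g_H(\omega)|\lesssim\sum\prod_{j=1}^d(1+|\omega_{E_j}|)^{-1},
\]
where the sum is over a fixed finite family of flags $E_1\subset\dots\subset E_d=\R^d$.

Each product is at most $\om^{-1}$. It is also at most $\prod_j(1+|v_j\cdot\omega|)^{-1}$, for an orthonormal basis $(v_j)$ adapted to the flag. Hence $w(\omega)=c\om^2\sup_H|\hat g_H(\omega)|^2$ satisfies $w\le1$ and, by comparison with an integral,
\begin{equation}\label{eq:w}
\sum_{N\le\om<2N}w(\omega)^\alpha\lesssim N\qquad\text{for each fixed }\alpha>1/2 .
\end{equation}
Take
\[
\lambda(\omega)=w(\omega)^{1/2-\e/16}(h\om)^{-1-\e}\,\ind\{h\om\le w(\omega)^{1/8}\}.
\]
Then $\lambda\le w^{1/2+\e/16}(h\om)^{-1-2\e}\ind_{\{h\om\le1\}}$, and \eqref{eq:w} gives the first claim.

By \eqref{eq:tail} and \eqref{eq:w}, the first sum in \eqref{eq:loss} is at most $Ch+Ch^2\sum_{h\om\le1}w^{3/4}\lesssim h$. The second sum is at most
\[
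C\sum_{h\om\le1}w^{1/2+\e/16}\om^{-2}(h\om)^{1+\e}\lesssim h . \qedhere
\]
\end{proof}

\end{document}
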